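# A Quasi-Polynomial Approximation Scheme for Transmission Switching with Soft Line Limits in Minor-Free Networks with a Strong Fixed Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the DC optimal transmission switching (OTS) problem when the fixed lines form a connected spanning subgraph. Such a subgraph is known to yield useful big-$M$ values, while the problem stays NP-hard. It is shown here that an electrically strong fixed subgraph makes the problem approximable on planar networks and, more generally, on networks with no $K_h$ minor. Suppose that there are $m$ lines and that the Laplacian of the network is at most $\kappa$ times that of the fixed lines. Given a cost budget that some feasible solution meets, a randomized algorithm finds a topology and a dispatch within that budget in time $2^{(\kappa h\log m/\varepsilon)^{O(1)}}$. Time is measured in a real-number model with exact convex programming. All constraints except the line limits hold exactly, and the weighted root-mean-square overload is at most $\varepsilon$ times the corresponding mean of the ratings. For fixed $\kappa$, $h$ and $\varepsilon$, the time is quasi-polynomial, whatever the treewidth and the line parameters. A $(1+\varepsilon)$-approximation follows when losses and overloads are penalized quadratically with weights of bounded ratio. The task becomes NP-hard if either the excluded minor or the bound on $\kappa$ is dropped, or if the overload must be small on every line.

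## I. Introduction

Opening a transmission line can relieve congestion and lower the cost of generation. The optimal transmission switching (OTS) problem [1] asks for the best choice of open lines together with the dispatch. It is usually solved by branch-and-bound on a big-$M$ formulation. Fattahi, Lavaei and Atamtürk [2] showed that the best big-$M$ values are hard to approximate, and that shortest paths give valid values when the fixed lines connect all buses. They observed large speedups in this setting, but also proved that the OTS remains NP-hard in it. This leaves a basic question: *does a fixed subnetwork with small big-$M$ values make the OTS provably easier?*

The known results on meshed networks are mostly negative. Feasibility is NP-hard on series-parallel networks [3] and strongly NP-hard on planar networks of degree three, and the cost has no constant-factor approximation in general [4]. The related radial reconfiguration problem is hard to approximate within $n^{1-\varepsilon}$ on planar networks with $n$ buses [5]. Polyhedral work [3], [6] strengthens the relaxations without bounding the solution time.

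Positive results have been obtained for tree-like networks. A throughput version has a constant-factor approximation on cacti [7]. The closest result is that of Bienstock and Muñoz [8], who approximate mixed-integer network problems, with a scaled tolerance on each constraint, in time exponential in the treewidth. The treewidth of a planar network can be of order $\sqrt n$.

In this work, the above question is answered for networks that exclude a fixed minor, when the overload is measured in a weighted root-mean-square sense. The strength of the fixed subgraph is measured by a ratio $\kappa$, which can be bounded in terms of the big-$M$ values of [2]. For bounded $\kappa$, any attainable cost can be met with an arbitrarily small overload in randomized quasi-polynomial time, in the computational model of Section II. To our knowledge, this is the first approximation scheme for the OTS that covers networks of polynomially large treewidth. Three hardness results show that the excluded minor, the bound on $\kappa$ and the averaging of the overload are each needed.

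The algorithm combines a random dissection with a recursive search, following the plan of Arora [9]. A power network has no given geometry, and switching changes the operator that determines the flows. The main step is therefore to construct a partition of unity under which two halves of the network interact through polylogarithmically many numbers. Partitions of unity with spectral coarse spaces are standard in numerical analysis [10], [11]. Here the partition itself is constructed so that the dimension is bounded for arbitrary susceptances. Other borrowed ideas are credited where they are used.

## II. Problem Formulation

Let $G(\mathcal B,\mathcal L)$ be a network with $n$ buses and $m\ge3$ arbitrarily oriented lines. Parallel lines are allowed. Line $e$ has susceptance $B_e>0$ and rating $f_e^{\max}>0$. The lines in $\mathcal S\subseteq\mathcal L$ are *flexible*. The others are *fixed*, and they are assumed throughout to form a connected spanning subgraph.

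Generator $i$ has a linear or convex quadratic cost $g_i$, nonnegative on $[p_i^{\min},p_i^{\max}]$. Write $g(p)=\sum_i g_i(p_i)$, and let $b(p)\in\mathbb R^{\mathcal B}$ be generation minus demand. For $e=(i,j)$, put $(\nabla\theta)_e=\theta_i-\theta_j$, and let $\operatorname{div}=\nabla^\top$. Products of vectors are entrywise. An integer $r\le|\mathcal S|$ is given.

**Definition 1.** An *operating point* is a tuple $(x,\theta,f,p)$ with $x\in\{0,1\}^{\mathcal L}$, $x_e=1$ on the fixed lines, and

$$
\sum_{e\in\mathcal S}x_e\ge r,\qquad p^{\min}\le p\le p^{\max},\qquad f=Bx\nabla\theta,\qquad \operatorname{div}f=b(p).
$$

It is *feasible* if also $|f|\le f^{\max}$. The OTS minimizes $g(p)$ over the feasible operating points.

For positive weights $c$, let $\|y\|_c^2=\sum_ec_ey_e^2$. Flows are measured in the energy norm $\|f\|:=\|f\|_{1/B}$. The *overload* of $f$ is

$$
\Omega(f)=\big\|(|f|-f^{\max})_+\big\| .
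$$

To interpret it, give line $e$ the weight $(f_e^{\max})^2/B_e$. If $\Omega(f)\le\varepsilon\|f^{\max}\|$, then the lines loaded beyond $1+\sqrt\varepsilon$ times their ratings have at most a fraction $\varepsilon$ of the total weight.

**Definition 2.** The *support ratio* is the least $\kappa$ such that

$$
\sum_{e\in\mathcal L}B_e(\nabla\varphi)_e^2\le\kappa\sum_{e\in\mathcal L\setminus\mathcal S}B_e(\nabla\varphi)_e^2\qquad\text{for all }\varphi\in\mathbb R^{\mathcal B}. \tag{1}
$$

The number $\kappa$ is a generalized eigenvalue and is easy to compute. Recall that planar graphs have no $K_5$ minor, and that a planar graph with one added vertex has no $K_6$ minor.

The running times of our algorithms refer to a real-number model in which exponential random variables can be sampled and convex programs of polynomial size are solved exactly in polynomial time. For Corollaries 1 and 2, these are second-order cone and semidefinite programs. Bit sizes are not analyzed. The proofs are collected in the Appendix.

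## III. Inapproximability of OTS

We first identify what an approximation scheme cannot do.

**Theorem 1.** *There is a constant $\varepsilon_0>0$ with the following property. Even with a fixed dispatch and $r=0$, it is NP-hard to distinguish feasible instances from instances in which every operating point*

- *(a) has $\Omega(f)>\varepsilon_0\|f^{\max}\|$, when $\kappa\le2$ and $G$ is arbitrary;*
- *(b) has $\Omega(f)>\varepsilon_0\|f^{\max}\|$, when $G$ has no $K_6$ minor and $\kappa$ is unrestricted;*
- *(c) loads some line beyond any prescribed constant multiple of its rating, when $\kappa\le2$ and $G$ has no $K_6$ minor.*

By part (b), connectivity of the fixed lines is not enough; their electrical strength matters. The networks in (b) and (c) become planar when one bus is removed.

## IV. OTS with a Strong Fixed Spanning Subgraph

For a flexible line $s$, let $\mathcal P_s$ be a path of fixed lines joining its ends, and put

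$$
M_s=B_s\sum_{e\in\mathcal P_s}f_e^{\max}/B_e .
$$

With shortest paths, these are the big-$M$ values of [2]. They control the support ratio.

**Lemma 1.** $\displaystyle \kappa\le1+\max_{e\notin\mathcal S}\ \frac1{f_e^{\max}}\sum_{s:\,e\in\mathcal P_s}M_s .$

**Example 1.** Take a square lattice of identical lines in which every cell has at most one flexible side. Routing each flexible line around a cell gives $\kappa\le7$. A constant fraction of the lines may be flexible, and the treewidth is of order $\sqrt n$.

The main theorem allows any *penalty* of the form

$$
\Psi(f)=\Big(\sum_e\psi_e(f_e)^2/B_e\Big)^{1/2},
$$

where each $\psi_e:\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz. The overload $\Omega$ is an example. The error is measured relative to an arbitrary *base flow* $\bar f=B\nabla\bar\theta$, which may be zero.

**Theorem 2.** *Suppose that $G$ has no $K_h$ minor and that the support ratio is $\kappa$. Let a penalty $\Psi$, a base flow $\bar f$, a budget $z$, a radius $R>0$ and $\varepsilon\in(0,1]$ be given. There is a randomized algorithm with expected running time*

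$$
2^{(\kappa h\log m/\varepsilon)^{O(1)}}
$$

*and the following guarantee. If $(x^*,\theta^*,f^*,p^*)$ is an operating point with $g(p^*)\le z$ and $\|f^*-\bar f\|\le R$, then with probability at least $1/2$ the algorithm returns an operating point with*

$$
g(p)\le z,\qquad \Psi(f)\le(1+\varepsilon)\Psi(f^*)+\varepsilon R .
$$

Taking $\Psi=\Omega$, $\bar f=0$ and $R=\|f^{\max}\|$ gives the next statement.

**Corollary 1.** *Under the same assumptions, let the OTS be feasible with optimal cost at most $z$. In the same time, and with probability at least $1/2$, one finds an operating point with $g(p)\le z$ and $\Omega(f)\le\varepsilon\|f^{\max}\|$.*

Success can be checked, so repetition amplifies the probability. If the optimal cost is unknown, bisection on $z$ gives a cost that exceeds it by at most any desired tolerance.

**Remark 1.** The base flow matters when congestion is confined to a small part of a large system. If $\bar f$ is the present flow with all lines closed, then $R$ only has to bound the required correction. For instance, let the dispatch be fixed, and let a feasible solution open the set $\mathcal O$. Then

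$$
\|f^*-\bar f\|^2\le\|f^*-B\nabla\theta^*\|^2\le\sum_{s\in\mathcal O}M_s^2/B_s .
$$

The first inequality holds because the circulation $f^*-\bar f$ is orthogonal to $B\nabla(\theta^*-\bar\theta)$ in the energy inner product.

When overloads are priced, the scheme approximates the objective with no constraint violation.

**Corollary 2.** *Under the same assumptions, let $\lambda_1>0$, $\lambda_2\ge0$ and $A=1+\lambda_2/\lambda_1$. With probability at least $1/2$, an operating point that minimizes*

$$
g(p)+\lambda_1\|f\|^2+\lambda_2\Omega(f)^2
$$

*within a factor $1+\varepsilon$ can be found in expected time $2^{(A\kappa h\log m/\varepsilon)^{O(1)}}$.*

## V. Decomposition Method

### A. Splitting the network

For a function $\alpha$ defined on both buses and lines, write

$$
[\nabla,\alpha]\varphi=\nabla(\alpha\varphi)-\alpha\nabla\varphi .
$$

**Theorem 3.** *Let $G$ have no $K_h$ minor. Let $c>0$ be arbitrary line weights, let $F\subseteq\mathcal L$ have at least three lines, and let $0<\gamma\le1/4$. In expected time polynomial in $m$, $h$ and $1/\gamma$, one can construct a random function $\alpha:\mathcal B\cup\mathcal L\to[\gamma,1-\gamma]$, disjoint sets $F_0,F_1\subseteq F$, and a subspace $H\subseteq\mathbb R^{\mathcal B}$ of codimension $(h\log m/\gamma)^{O(1)}$ such that:*

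1. *$|F_0|,|F_1|\le\frac23|F|$, with $\alpha=1-\gamma$ on $F_0$ and $\alpha=\gamma$ on $F_1$;*
2. *each line of $F$ lies outside $F_0\cup F_1$ with probability at most $\gamma$;*
3. *$\|[\nabla,\alpha]\varphi\|_c\le\gamma^2\|\nabla\varphi\|_c$ for all $\varphi\in H$.*

Set

$$
D=\lceil\log_{3/2}m\rceil,\quad K=\frac{16\kappa}{\varepsilon},\quad \delta=\frac{\varepsilon^3}{(112\kappa)^2},\quad \gamma=\frac{\delta}{2D},\quad \bar R=2\sqrt\kappa R .
$$

We build a binary tree. Each node $a$ has a set $F^a$ of lines, a *share* $\omega^a:\mathcal B\cup\mathcal L\to(0,1]$, and weights $c^a=B\omega^a$. The root has $F=\mathcal L$ and $\omega=1$. If $|F^a|\ge3$, apply Theorem 3 to $(c^a,F^a)$ to obtain $\alpha^a$, $H^a$ and the sets $F^{a0},F^{a1}$ of the two children. Their shares are

$$
\omega^{a0}=\alpha^a\omega^a,\qquad \omega^{a1}=(1-\alpha^a)\omega^a .
$$

The depth is at most $D$, so the tree has polynomial size. Let $\mathcal A$ be its set of leaves; their shares sum to one. Leaf $a$ *owns* the lines in $F^a$, of which there are at most two.

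### B. The split model

Each node has variables $\theta^a,s^a\in\mathbb R^{\mathcal B}$ and $z^a\in\mathbb R$, with $s^{\rm root}=0$ and $z^{\rm root}=z$. An internal node also has a vector $q^a$ of power exchanged between its children. Its constraints are

$$
\begin{aligned}
&\theta^a=\alpha^a\theta^{a0}+(1-\alpha^a)\theta^{a1},\qquad \theta^{a0}-\theta^{a1}\in H^a,\\
&s^{a0}=\alpha^as^a+q^a,\qquad s^{a1}=(1-\alpha^a)s^a-q^a,\qquad q^a\perp H^a,\\
&z^a=z^{a0}+z^{a1}.
\end{aligned}\tag{2}
$$

A leaf has a dispatch $p^a$, a flow $f^a\in\mathbb R^{\mathcal L}$, and a vector $y^a$ supported on $F^a$. Its constraints are

$$
\begin{aligned}
&p^{\min}\le p^a\le p^{\max},\qquad \textstyle\sum_i\omega_i^ag_i(p_i^a)\le z^a,\\
&\operatorname{div}f^a=\omega^a\big(b(p^a)-\operatorname{div}\bar f\big)+s^a,\\
&\theta_1^a=0,\qquad \|\nabla\theta^a\|_{c^a},\ \|y^a\|_{c^a},\ \|f^a\|_{1/c^a}\le\bar R .
\end{aligned}\tag{3}
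$$

Here the share of a generator is that of its bus. Each owned flexible line has a binary variable $x_e$, and at most $|\mathcal S|-r$ of these may be zero. All other lines have $x_e=1$.

Define

$$
v_e^a=\begin{cases}c_e^ax_ey_e^a-(1-x_e)\bar f_e,&e\in F^a,\\0,&e\notin F^a,\end{cases}
\qquad\qquad \tilde f=\bar f+\sum_{a\in\mathcal A}v^a .
$$

The *split model* minimizes $J=(\Psi(\tilde f)^2+K\Phi)^{1/2}$, where $\Phi=\Phi_1+\Phi_2+\Phi_3$ and

$$
\Phi_1=\sum_{a\in\mathcal A}\|\nabla\theta^a-y^a\|_{c^a}^2,\quad
\Phi_2=\sum_{a\in\mathcal A}\|f^a-v^a\|_{1/c^a}^2,\quad
\Phi_3=\delta^2\sum_{a\in\mathcal A}\|\nabla\theta^a\|_{c^a}^2 .
$$

The quantity $\Phi$ controls the mismatch between angles and flows, in the spirit of the Prager–Synge error bound [12]. The next three lemmas show that the model contains a good point, that its points can be turned into operating points, and that it can be solved.

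**Lemma 2.** *For an operating point as in Theorem 2, with probability at least $1/2$ the split model has a point with $J\le\Psi(f^*)+\varepsilon R/4$.*

**Lemma 3.** *For every point of the split model, the topology $x$ and the dispatch $p=\sum_{a\in\mathcal A}\omega^ap^a$ define an operating point with $g(p)\le z$ and $\Psi(f)\le\sqrt{1+\varepsilon}\,J$.*

**Lemma 4.** *The split model can be solved within an additive error $\varepsilon R/4$, or found infeasible, in time $2^{(\kappa h\log m/\varepsilon)^{O(1)}}$.*

> **Algorithm 1: Approximation scheme for OTS**
>
> **Data:** the network, $\Psi$, $\bar f$, $z$, $R$, $\varepsilon$.
>
> **Result:** an operating point of cost at most $z$, or failure.
>
> 1. Build the tree using Theorem 3.
> 2. Solve the split model using Lemma 4. Report failure if it is infeasible.
> 3. Return the DC power flow for $x$ and $p=\sum_{a\in\mathcal A}\omega^ap^a$.

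By the three lemmas, with probability at least $1/2$ the output satisfies

$$
\Psi(f)\le\sqrt{1+\varepsilon}\,\big(\Psi(f^*)+\varepsilon R/2\big)\le(1+\varepsilon)\Psi(f^*)+\varepsilon R .
$$

This proves Theorem 2.

**Remark 2.** Step 1 uses neither the demands, the costs nor the ratings. Like the bound strengthening in [2], it can be done offline.

## VI. Conclusion

On a network that excludes a fixed minor, a fixed subgraph of bounded support ratio makes the OTS approximable in randomized quasi-polynomial time. The cost budget and the physical laws hold exactly, and the line limits hold in a root-mean-square sense. Theorem 1 shows that neither structural assumption can be dropped and that the guarantee cannot be made line by line.

The result is theoretical. The exponent is large, and no numerical performance is claimed. The bound is also uninformative when $\kappa$ is polynomially large, as can happen when the fixed lines form only a tree. Whether polynomial time is attainable for fixed $\kappa$, $h$ and $\varepsilon$ remains open.

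## Appendix

### A. Proof of Theorem 1

*Parts (a) and (c).* Consider Boolean variables $x_v$ and tests

$$
l_C\le\sum_{v\in C}x_v\le u_C,
$$

with integers $0\le l_C\le u_C\le|C|\le3$. Suppose that each variable is in at most $\Delta$ tests. Fix $\sigma\in(0,1/4]$ and put $\tau=\sigma/(36\Delta)$. Build the following network.

- A ground bus has angle zero and balances the injections.
- Each variable has a bus with injection 2. It is joined to ground by one fixed line and one flexible line with status $x_v$, both of susceptance 1.
- Each test has a bus with injection $\tau\big((l_C+u_C)/2-2|C|\big)$. It is joined to ground and to its variables by fixed lines of susceptance $\tau$.

The line from $C$ to ground has rating $\tau\big((u_C-l_C)/2+\sigma\big)/(|C|+1)$. Every other line has rating $12B_e$. Clearly $\kappa\le2$.

The balance equation at a bus of largest $|\theta|$ gives $|\theta|\le6$ everywhere. So only the lines from tests to ground can be overloaded. Balance at $v$ gives $|\theta_v-(2-x_v)|\le12\Delta\tau$. Balance at $C$ then gives

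$$
\Big|(|C|+1)\theta_C-\Big(\frac{l_C+u_C}2-\sum_{v\in C}x_v\Big)\Big|\le\sigma .
$$

Hence the line of a satisfied test is within its rating. The line of a violated test carries at least $\tau\big((u_C-l_C)/2+1-\sigma\big)/(|C|+1)$ in absolute value.

For (c), use the fact that positive 1-in-3 SAT is NP-hard when the incidence graph is planar [13]. The network is that graph plus one bus. Since $l_C=u_C=1$, a violated test loads its line to at least $(1-\sigma)/\sigma$ times the rating. Choose $\sigma$ small.

For (a), consider 3CNF formulas in which each variable occurs five times. It is NP-hard to distinguish the satisfiable ones from those in which every assignment violates a fixed positive fraction of the clauses [14]. Use one variable per literal, a test $x_v+x_{\neg v}=1$ per pair, and a test with range $[1,3]$ per clause. Take $\sigma=1/4$ and $\Delta=6$.

If $t$ tests are violated, the values of the positive literals violate at most $5t$ clauses. So in the negative case a constant fraction of the tests is violated, and each contributes at least $\tau/64$ to $\Omega(f)^2$. Since $\|f^{\max}\|^2$ is at most a constant times the number of tests, (a) follows.

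*Part (b).* Given a planar graph and disjoint nonempty vertex sets $Z_1,Z_2$, it is NP-hard to decide whether two disjoint connected subgraphs contain $Z_1$ and $Z_2$, respectively [15]. (The planar hardness result of [5] starts from the same problem.) Let the graph have $N\ge10$ vertices. Put $\tau=N^{-9}$, and pick $s\in Z_1$ and $t\in Z_2$.

Make each edge a flexible line of susceptance $1/\tau$ and rating $N^2$. Add a bus $o$ with a fixed line to every vertex. The lines $os$ and $ot$ have susceptance 1 and ratings $1/4$ and $2$. The others, called *weak*, have susceptance $\tau$ and rating $2\tau$.

Bus $s$ supplies a load of 1 at each vertex of $Z_1\setminus\{s\}$. Bus $t$ supplies a load of $N$ at each vertex of $Z_2\setminus\{t\}$. In addition, $o$ supplies a load of 1 at $t$. Note that $\|f^{\max}\|^2\le5$.

A DC flow has no directed cycle, so no line carries more than the total supply, which is at most $N^2$. Call a component of the closed flexible lines, on the $N$ original vertices, a *group*. Angles within a group differ by at most $N^3\tau=N^{-6}$.

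If the two subgraphs exist, close exactly their edges and set $\theta_o=0$. Their net injections are $0$ and $-1$. So a weighted mean of their angles is $0$ for the first and lies in $[-1,0]$ for the second. All other angles vanish, and the point is feasible.

Conversely, let $\Omega(f)\le1/10$. Then $|f_{os}|\le0.35$, and the weak lines together carry at most $0.01$. If $s$ and $t$ were in one group, then $f_{os}+f_{ot}\ge0.99$ and $|f_{os}-f_{ot}|\le N^{-6}$, a contradiction.

Every group other than that of $t$ therefore has an integer net injection of size at most $0.36$, which must be zero. Since $s$ supplies less than $N$, its group contains all of $Z_1$ and none of $Z_2$. Groups without $s$ or $t$ contain no load. Thus $Z_2$ lies in the group of $t$, and the two subgraphs exist. ∎

### B. Proofs of Lemma 1 and Corollary 2

*Lemma 1.* This is the usual path comparison argument. By the Cauchy–Schwarz inequality,

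$$
B_s(\nabla\varphi)_s^2\le M_s\sum_{e\in\mathcal P_s}\frac{B_e(\nabla\varphi)_e^2}{f_e^{\max}} .
$$

Summing over $s\in\mathcal S$ proves the bound. ∎

*Corollary 2.* Let $V^*$ be the optimum. Let $V_0$ be the optimum with all lines closed, which is a convex program. For a given dispatch, closing lines does not increase $\|f\|$ (Thomson's principle), and $\Omega(f)\le\|f\|$. Hence $V^*\le V_0\le AV^*$. We may assume $V_0>0$.

Apply Theorem 2 with $\bar f=0$, $R^2=V_0/\lambda_1$, accuracy $\varepsilon'=\varepsilon/(9A^2)$, and

$$
\psi_e(t)^2=\frac{\lambda_1t^2+\lambda_2(|t|-f_e^{\max})_+^2}{\lambda_1+\lambda_2}.
$$

Try as $z$ every multiple of $\varepsilon'V_0$ in $[0,2V_0]$, and keep the best result. An optimal point has $\Psi(f^*)\le\|f^*\|\le R$. For the least $z\ge g(p^*)$, a successful run therefore has value at most

$$
g(p^*)+\varepsilon'V_0+(\lambda_1+\lambda_2)\big(\Psi(f^*)^2+8\varepsilon'R^2\big)\le V^*+9\varepsilon'AV_0\le(1+\varepsilon)V^*. \qquad∎
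$$

### C. Proof of Theorem 3

Fix the weights $c$. A *Hardy metric* $(X,H,\ell)$ consists of a set $X$ of buses, a subspace $H\subseteq\mathbb R^{\mathcal B}$ of vectors vanishing on $X$, and lengths $\ell_e\ge0$ on the lines of $G-X$, such that

$$
\sum_{e=(i,j)\in G-X}c_e\ell_e^2(\varphi_i^2+\varphi_j^2)\le\|\nabla\varphi\|_c^2\qquad\text{for all }\varphi\in H. \tag{4}
$$

Its *order* is the codimension of $H$. Distances and closed balls refer to shortest paths in $G-X$.

The aim is a Hardy metric of small order in which even large balls have small measure. The first lemma handles balls of radius $1/2$ in any graph. It is inspired by sphere-valued harmonic maps of bounded index [16] and by the spreading of spectral embeddings [17].

**Lemma 5.** *For every positive probability measure $\mu$ on $\mathcal B$ and every integer $k\ge1$, one can compute a Hardy metric of order at most $3k$ whose balls of radius $1/2$ have measure at most $2/k$.*

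*Proof.* Let $X=\{i:\mu_i>1/(2k)\}$, so that $|X|<2k$. The case $X=\mathcal B$ is trivial. Otherwise, let $L$ be the $c$-weighted Laplacian of $G-X$, and let $N=\operatorname{diag}(1/(k\mu_i))_{i\notin X}\succeq2I$. Solve

$$
\min\ \operatorname{tr}(LY)\qquad\text{subject to}\quad Y_{ii}=1,\quad 0\preceq Y\preceq N .
$$

The feasible set is compact, and $Y=I$ is strictly feasible. So there are an optimum $Y$, a vector $w$ and a matrix $Q\succeq0$ with

$$
Z:=L-\operatorname{diag}(w)+Q\succeq0,\qquad ZY=0,\qquad Q(N-Y)=0 .
$$

The positive semidefinite matrix $N^{-1/2}YN^{-1/2}$ has trace at most $k$, so it has at most $k$ eigenvalues equal to one. Thus $\operatorname{rank}Q\le\dim\ker(N-Y)\le k$.

For $e=(i,j)$, put $\ell_e^2=1-Y_{ij}$. The diagonal of $ZY=0$, together with $QY=QN$, gives

$$
w_i=(LY)_{ii}+Q_{ii}N_{ii}\ge\sum_{e\in G-X:\ e\ni i}c_e\ell_e^2 .
$$

Let $H$ consist of the vectors that vanish on $X$ and whose restriction lies in $\ker Q$. For these vectors, $Z\succeq0$ gives

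$$
\|\nabla\varphi\|_c^2\ge\varphi^\top L\varphi\ge\sum_iw_i\varphi_i^2 ,
$$

which proves (4).

The function $\sqrt{1-Y_{ij}}$ is a Euclidean pseudometric. So $Y_{ij}\ge3/4$ whenever $j$ is within path distance $1/2$ of $i$. Finally, $0\preceq Y\preceq N$ implies $YN^{-1}Y\preceq Y$, whose diagonal reads $\sum_j\mu_jY_{ij}^2\le1/k$. The ball thus has measure at most $16/(9k)$. ∎

The next lemma is the exponential-shift clustering of [18], [19]. Its short proof is included.

**Lemma 6.** *In a graph with nonnegative lengths, draw independent exponential variables $\sigma_v$ of rate $\beta$. Assign each vertex $i$ to the $v$ that maximizes $\sigma_v-\operatorname{dist}(v,i)$. Almost surely, each nonempty cluster is connected and lies within distance $\sigma_v$ of its center $v$. A given ball of radius $\rho$ meets at most $e^{2\beta\rho}$ clusters in expectation.*

*Proof.* Suppose that $i$ is assigned to $v$. By the triangle inequality, so is every vertex on a shortest path from $v$ to $i$. Also $\sigma_v-\operatorname{dist}(v,i)\ge\sigma_i\ge0$.

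For a ball centered at $i$, and $v$ in the same component, put

$$
t_v=\operatorname{dist}(v,i)+\max_{u\ne v}\big(\sigma_u-\operatorname{dist}(u,i)\big).
$$

The cluster of $v$ contains $i$ if $\sigma_v>t_v$, and it meets the ball only if $\sigma_v\ge t_v-2\rho$. Given the other variables, the second event is at most $e^{2\beta\rho}$ times as likely as the first. Sum over $v$. ∎

We also need the separator argument of Plotkin, Rao and Smith [20], with vertex weights.

**Lemma 7.** *Let a graph with no $K_h$ minor have vertex weights in $[w_{\min},w_{\max}]$, with $w_{\min}>0$ and total $W$. For $0<\tau\le1$, one can find in polynomial time a vertex set of weight at most*

$$
\tau W+O\big(h^2\tau^{-1}\log(2W/w_{\min})\big)\,w_{\max}
$$

*whose removal leaves components of weight at most $W/2$.*

*Proof.* Maintain a connected set $U$ of weight above $W/2$, a set $S_0$, and a list of disjoint, pairwise adjacent trees outside $U$. Every tree has a neighbor in $U$, and every outside neighbor of $U$ lies in $S_0$ or in a tree. There are fewer than $h$ trees, since they form a clique minor. Initially, $U$ is the heavy component (if there is none, we are done), and $S_0$ and the list are empty.

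Let $\Delta=2\log_{1+\tau}(W/w_{\min})+1$, and run breadth-first search inside $U$.

- If the depth is at most $\Delta$, join the root to a neighbor of each tree along the search tree. This gives a new tree with at most $1+h\Delta$ vertices. Move it from $U$ to the list.
- Otherwise, some interior layer weighs at most $\tau$ times each of its two sides. Indeed, each layer that fails this test multiplies the cumulative weight, counted from one of the two ends, by more than $1+\tau$. Move such a layer from $U$ to $S_0$.

If a component of the rest of $U$ weighs more than $W/2$, make it the new $U$, drop the trees not adjacent to it, and repeat. Otherwise output $S_0$ and the listed trees. Each remaining component then lies in the rest of $U$ or outside the last $U$, so it weighs at most $W/2$.

Charge each layer to a side that leaves $U$ permanently. This shows that $S_0$ weighs at most $\tau W$. The trees account for the second term. ∎

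The next step enlarges the radius in Lemma 5. It combines many separators whose neighborhoods rarely overlap, found by the standard device of doubling weights.

**Lemma 8.** *Let $G$ have no $K_h$ minor. For every probability measure $\nu$ on $\mathcal B$ and every $\Lambda\ge1$, one can construct, in expected time polynomial in $m$, $h$ and $\Lambda$, a Hardy metric of order $(h\Lambda\log m)^{O(1)}$ whose balls of radius $\Lambda$ have $\nu$-measure at most $1/6$.*

*Proof.* Put

$$
\beta=4\ln(4n),\qquad \rho=\frac1{2\beta},\qquad \eta=\frac{\rho^2}{96\Lambda^2},\qquad T=\Big\lceil\frac{\log_2n}{\eta}\Big\rceil .
$$

We construct sets $Z_1,\dots,Z_T$ in rounds.

*One round.* In round $t$, give bus $i$ the weight $2^{|\{t'<t\,:\,i\in Z_{t'}\}|}$, and let $\mu_t$ be the normalized weights. Let $\mu$ be the average of $\mu_t$, $\nu$ and the uniform measure. Lemma 5, with $k$ chosen below, gives $(X_t,H_t,\ell_t)$.

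Cluster $G-X_t$ by Lemma 6. Give each cluster the $\mu$-measure of its $\rho$-neighborhood as its weight. The expected total weight is at most $e^{2\beta\rho}<3$. So with probability at least $1/2$, the total is at most 12 and all shifts are at most $1/4$. Repeat until this happens. The cluster weights then lie in $[1/(3n),2/k]$.

Contracting the clusters gives a graph with no $K_h$ minor. Apply Lemma 7 to it, and again to every resulting component of weight above $1/64$. The number of applications is bounded by an absolute constant, so the removed weight is $O(\tau+h^2\log n/(\tau k))$. Choose $\tau=\Theta(\eta)$ and $k=\Theta(h^2\eta^{-2}\log n)$ to make it at most $\eta/3$.

Let $S_t$ be the union of the removed clusters, and let $Z_t$ be its $\rho$-neighborhood under $\ell_t$. Then $\mu_t(Z_t)\le\eta$, and each component of $G-X_t-S_t$ has $\nu$-measure at most $3/64$.

*Combining the rounds.* The final total of the bus weights is at most $n(1+\eta)^T$. So each bus lies in at most $\log_2n+\eta T/\ln2\le3\eta T$ of the sets $Z_t$. Let $\ell_t'$ equal $\ell_t$ on lines with an end in $Z_t$, and zero on the other lines. Define

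$$
X=\bigcup_tX_t,\qquad H=\bigcap_tH_t,\qquad \ell=\frac1{T\sqrt{6\eta}}\sum_t\ell_t' .
$$

On each line, at most $6\eta T$ terms are nonzero. The Cauchy–Schwarz inequality gives $\ell^2\le T^{-1}\sum_t\ell_t^2$. Hence $(X,H,\ell)$ satisfies (4), and its order is at most $3kT$.

Consider a path in $G-X$ from $i$ to $j$ of $\ell$-length at most $\Lambda$. Its $\ell_t'$-lengths sum to at most $\rho T/4$. If $i\notin Z_t$ and the path meets $S_t$, then it crosses the $\rho$-neighborhood of $S_t$, so its $\ell_t'$-length is at least $\rho$. This occurs in at most $T/4$ rounds. Also, $i\in Z_t$ in at most $3\eta T\le T/4$ rounds.

Therefore, in at least $T/2$ rounds, $j$ lies in the component of $i$ in $G-X_t-S_t$. Summing over $j$ and $t$ shows that the ball of radius $\Lambda$ about $i$ has $\nu$-measure at most $2\cdot3/64<1/6$. ∎

*Proof of Theorem 3.* Let $\nu_i$ be the degree of $i$ in $F$ divided by $2|F|$. Put $\beta=\gamma^3/8$ and $\Lambda=\ln(2n)/\beta$, and take $(X,H,\ell)$ from Lemma 8. For each line with an end outside $X$, fix such an end as its *anchor*.

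Cluster $G-X$ by Lemma 6, repeating until all shifts are at most $\Lambda$. Each trial succeeds with probability at least $1/2$. A cluster then has $\nu$-measure at most $1/6$, so it anchors at most $|F|/3$ lines of $F$.

Color the clusters and the unanchored lines with 0 and 1, and give each anchored line the color of its anchor. A greedy choice gives each color at most $2|F|/3$ lines of $F$. Let $V_0$ be the union of the clusters of color 0, and define

$$
\chi_i=\big(1-\gamma^2\operatorname{dist}(i,V_0)\big)_+\quad(i\notin X),\qquad \chi_i=0\quad(i\in X).
$$

On an anchored line, let $\chi$ take its value at the anchor. On an unanchored line, let $\chi$ be 1 for color 0 and 0 for color 1. Put $\alpha=\gamma+(1-2\gamma)\chi$.

For $b\in\{0,1\}$, let $F_b$ consist of the lines of $F$ of color $b$ that either are unanchored or have the ball of radius $\gamma^{-2}$ about their anchor inside one cluster. Property 1 is then immediate. By Lemma 6, a line is omitted with probability at most $2(e^{\gamma/4}-1)\le\gamma$, where the factor 2 accounts for the conditioning. This is property 2.

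Let $\varphi\in H$. On a line with an end in $X$, we have $[\nabla,\chi]\varphi=0$, because $\varphi$ vanishes on $X$. On any other line $e$, with anchor $i$ and other end $j$,

$$
\big|([\nabla,\chi]\varphi)_e\big|=|\chi_i-\chi_j|\,|\varphi_j|\le\gamma^2\ell_e|\varphi_j| .
$$

Since $[\nabla,\alpha]=(1-2\gamma)[\nabla,\chi]$, property 3 follows from (4). ∎

### D. Proofs of Lemmas 2 and 3

Let $\mathcal A_t$ consist of the nodes at depth $t$ and the leaves of smaller depth, so that $\mathcal A_D=\mathcal A$. The shares in $\mathcal A_t$ sum to one. By convexity, arbitrary vectors $u^a$ satisfy

$$
\Big\|\sum_{a\in\mathcal A_t}\omega^au^a\Big\|_B^2\le\sum_{a\in\mathcal A_t}\|u^a\|_{c^a}^2,\qquad
\Big\|\sum_{a\in\mathcal A_t}u^a\Big\|^2\le\sum_{a\in\mathcal A_t}\|u^a\|_{1/c^a}^2. \tag{5}
$$

We also use $2\gamma^3\le\gamma^2$ and $(1+\gamma)^D-1\le\delta$.

*Proof of Lemma 2.* Put $v^*=f^*-\bar f$ and $\varphi^*=\theta^*-\bar\theta$, shifted so that $\varphi_1^*=0$. On closed lines, $v^*=B\nabla\varphi^*$. Hence (1) gives $\|\nabla\varphi^*\|_B^2\le\kappa R^2$.

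*Splitting the flow.* Start with $f^{\rm root}=v^*$. At an internal node $a$, property 3 of Theorem 3 and the Riesz representation theorem give a flow $u^a$ with $\|u^a\|_{1/c^a}\le\gamma^2\|f^a\|_{1/c^a}$ and

$$
\langle u^a,\nabla\varphi\rangle=\langle f^a,[\nabla,\alpha^a]\varphi\rangle\qquad\text{for all }\varphi\in H^a .
$$

Set

$$
f^{a0}=\alpha^af^a+u^a,\qquad f^{a1}=(1-\alpha^a)f^a-u^a,\qquad q^a=\operatorname{div}f^{a0}-\alpha^a\operatorname{div}f^a .
$$

For $\varphi\in H^a$, we have $\langle f^{a0},\nabla\varphi\rangle=\langle f^a,\nabla(\alpha^a\varphi)\rangle$, so $q^a\perp H^a$. With $s^a$ defined by (2), induction gives $\operatorname{div}f^a=\omega^a\operatorname{div}v^*+s^a$.

The map $f\mapsto(\alpha^af,(1-\alpha^a)f)$ is an isometry from the norm of $a$ to the direct sum of the norms of its children. In that direct sum, $(u^a,-u^a)$ has squared norm at most $(2/\gamma)\|u^a\|_{1/c^a}^2\le\gamma^2\|f^a\|_{1/c^a}^2$. Define

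$$
\Delta_t^2=\sum_{a\in\mathcal A_t}\|f^a-\omega^av^*\|_{1/c^a}^2 .
$$

Then $\Delta_0=0$ and $\Delta_{t+1}\le\Delta_t+\gamma(R+\Delta_t)$. Thus $\Delta_D\le\delta R$.

*The remaining variables.* Take $\theta^a=\varphi^*$ and $p^a=p^*$ throughout. On $F^a$, take $x=x^*$ and $y^a=\nabla\varphi^*$. Give each leaf its share of $g(p^*)$ as its budget, and add the unused budget to one leaf. All constraints of the model hold.

*The objective.* Let $o_e$ be the share of line $e$ held by its owner, with $o_e=0$ if it has none. A line is unowned with probability at most $\gamma D=\delta/2$, and an owned line has $o_e\ge(1-\gamma)^D\ge1-\delta/2$. So $\mathbb E(1-o_e)\le\delta$. By Markov's inequality, with probability at least $1/2$,

$$
\Gamma:=\sum_e(1-o_e)\big(B_e(\nabla\varphi^*)_e^2+(v_e^*)^2/B_e\big)\le4\delta\kappa R^2 .
$$

On a line owned by $a$, we have $v_e^a=o_ev_e^*$ if it is closed and $v_e^a=v_e^*$ if it is open. Since $o_e\ge1/2$ on owned lines, it follows that

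$$
\|\tilde f-f^*\|^2\le\Gamma,\qquad \sum_{a\in\mathcal A}\|\omega^av^*-v^a\|_{1/c^a}^2\le2\Gamma .
$$

Hence $\Phi_2\le2\delta^2R^2+4\Gamma$. Also $\Phi_1\le\Gamma$ and $\Phi_3\le\delta^2\kappa R^2$, so $\Phi\le23\delta\kappa R^2$. Because $\Psi$ is 1-Lipschitz in the energy norm,

$$
J\le\Psi(f^*)+\sqrt\Gamma+\sqrt{K\Phi}\le\Psi(f^*)+7\sqrt{K\delta\kappa}\,R=\Psi(f^*)+\varepsilon R/4. \qquad∎
$$

*Proof of Lemma 3.* By convexity, $p$ satisfies the generator limits and $g(p)\le z$. Let $f'=\bar f+\sum_{a\in\mathcal A}f^a$. The vectors $s^a$ of the leaves sum to zero, so $\operatorname{div}f'=b(p)$. The injections are therefore balanced. Since the fixed lines are connected, the DC power flow $f=Bx\nabla\theta$ for $(x,p)$ exists.

*Gluing the angles.* At an internal node, (2) gives

$$
\nabla\theta^a=\alpha^a\nabla\theta^{a0}+(1-\alpha^a)\nabla\theta^{a1}+u^a,\qquad u^a=[\nabla,\alpha^a](\theta^{a0}-\theta^{a1}).
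$$

By property 3 of Theorem 3, and since $c^{a0},c^{a1}\ge\gamma c^a$,

$$
\|u^a\|_{c^a}^2\le\gamma^2\big(\|\nabla\theta^{a0}\|_{c^{a0}}^2+\|\nabla\theta^{a1}\|_{c^{a1}}^2\big).
$$

Put $U_t^2=\sum_{a\in\mathcal A_t}\|\nabla\theta^a\|_{c^a}^2$ and $Y_t=\sum_{a\in\mathcal A_t}\omega^a\nabla\theta^a$. Convexity gives $U_t\le(1+\gamma)U_{t+1}$, and (5) gives $\|Y_t-Y_{t+1}\|_B\le\gamma U_{t+1}$. Summing over $t$ yields $\|Y_0-Y_D\|_B\le\delta U_D=\sqrt{\Phi_3}$. Using (5) again,

$$
\Big\|\nabla\theta^{\rm root}-\sum_{a\in\mathcal A}\omega^ay^a\Big\|_B\le\sqrt{\Phi_1}+\sqrt{\Phi_3}. \tag{6}
$$

*Comparison with the true flow.* By its definition, $\tilde f=Bx\big(\nabla\bar\theta+\sum_{a\in\mathcal A}\omega^ay^a\big)$. Let $f''=Bx\nabla(\bar\theta+\theta^{\rm root})$. By (6) and (5),

$$
\|f''-\tilde f\|\le\sqrt{\Phi_1}+\sqrt{\Phi_3},\qquad \|f'-\tilde f\|\le\sqrt{\Phi_2} .
$$

So $\|f'-f''\|\le\sqrt{3\Phi}$.

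Write $f-f''=Bx\nabla\varphi$. Since $f$ and $f'$ have the same divergence,

$$
\|f-f''\|^2=\langle f-f'',\nabla\varphi\rangle=\langle f'-f'',\nabla\varphi\rangle\le\sqrt{3\Phi}\,\|\nabla\varphi\|_B\le\sqrt{3\kappa\Phi}\,\|f-f''\| ,
$$

where the last step is (1). Thus $\|f-\tilde f\|\le4\sqrt{\kappa\Phi}$, and

$$
\Psi(f)\le\Psi(\tilde f)+4\sqrt{\kappa\Phi}\le\sqrt{1+16\kappa/K}\,J=\sqrt{1+\varepsilon}\,J. \qquad∎
$$

### E. Proof of Lemma 4

The exchanged quantities must be discretized without disturbing the equality constraints or the budget. The following claim does this.

**Claim.** *Let $C$ be a nonempty compact convex set, let $M$ be a linear map into $\mathbb R^j$, and let $0<\xi<1$. One can compute a set $\mathcal N\subseteq M(C)$ such that every $w\in C$ has some $w'\in C$ with $M((1-\xi)w+\xi w')\in\mathcal N$. Both $|\mathcal N|$ and the number of convex programs solved are at most $(2^j/\xi)^{O(j)}$.*

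Choose $u_0\in M(C)$. While the affine hull of $u_0,\dots,u_{i-1}$ does not contain $M(C)$, take an affine function $\pi_i$ that vanishes at these points but not on all of $M(C)$. It can be found by testing a basis. Let $u_i$ maximize $|\pi_i|$ on $M(C)$, and scale so that $\pi_i(u_i)=1$.

Each point of $M(C)$ is then $u_0+\sum_it_i(u_i-u_0)$ for unique coordinates $t_i$. Applying $\pi_i$ gives $|t_i|\le1+\sum_{i'>i}|t_{i'}|$, so $|t_i|\le2^j$. In these coordinates, $M(C)$ contains the standard simplex, and hence a cube of side $1/j$. Therefore $(1-\xi)Mw+\xi M(C)$ contains a point of the grid of spacing $\xi/j$. The grid points in $M(C)$ form the required set, which proves the claim.

*The recursion.* Let $k$ bound the codimensions of the spaces $H^a$. A *state* at node $a$ prescribes $s^a$, $z^a$, and a system $P\theta^a=t$ of at most $k\cdot\operatorname{depth}(a)$ equations. Let $C$ be the set of continuous variables of the subtree that satisfy (2), (3) and the state.

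The set $C$ is closed, convex and independent of $x$. It is also bounded. Indeed, (3) bounds the leaf variables, except that the budgets are only bounded below; but their sum is fixed. The internal variables are linear functions of the leaf variables.

At an internal node, write $H^a=\ker Q$, where $Q$ has at most $k$ rows. Let $M$ record

$$
\text{the coordinates of }q^a\text{ in }(H^a)^\perp,\qquad z^{a0},\qquad Q\theta^{a0},\qquad P(\alpha^a\theta^{a0}).
$$

These are $j\le k(D+2)+1$ numbers. Fixing them determines $s$ and $z$ at both children. It also determines $Q\theta^{a1}$ and $P((1-\alpha^a)\theta^{a1})$. So each value in $M(C)$ gives a state at each child, and its fiber in $C$ is exactly the product of the two children's sets.

The algorithm is given a node, a state and an allowed number of open lines. At an internal node, it tries every value in $\mathcal N$ and every division of the allowance, solves both children recursively, and keeps the best result. At a leaf, it tries the at most four choices of $x$ and solves a convex program for each.

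*The error.* Apart from a constant due to the unowned lines, $J^2$ is a sum of terms $J_a^2$, one for each leaf. For fixed $x$, the function $J_a$ is convex, and by (3) it varies by at most $12\sqrt K\bar R$. For a subtree with $N$ leaves, the objective $(\sum J_a^2)^{1/2}$ is therefore convex and varies by at most $12\sqrt{KN}\,\bar R$.

Replacing an optimum $w$ by $(1-\xi)w+\xi w'$ thus costs at most $12\xi\sqrt{KN}\,\bar R$. The errors of the two children combine in Euclidean norm. By induction, the error on a subtree of height $d$ is at most $12\xi d\sqrt{KN}\,\bar R$. At the root, this is at most $\varepsilon R/4$ for

$$
\xi=\frac{\varepsilon}{96\sqrt{K\kappa}\,D\,2^{D/2}} .
$$

Restoring the constant term does not increase the error.

*The time.* The recursion has depth at most $D$, and each call makes at most $2(m+1)(2^j/\xi)^{O(j)}$ further calls. Since $j=(\kappa h\log m/\varepsilon)^{O(1)}$, the stated bound follows. ∎
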